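# Group-Theoretic Matrix Multiplication with Uncovered Aliasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

When three subsets of a finite group fail the triple product property, the Cohn–Umans algorithm produces unwanted "aliasing" terms. The known bounds on the exponent $\omega$ for such subsets remove every one of these terms by discarding matrix entries. We prove an inequality that allows them to remain, and that contains the earlier bounds as special cases.

For three $n$-element subsets of any finite group, the Cohn–Umans bound survives $o(n^{5-6/\omega})$ aliasing terms, up to a factor $1+o(1)$. If the subsets are evenly spread over the cosets of a normal subgroup of index $m$, then the weaker form of that bound used for wreath products survives $o(n^3(m/n)^{6/\omega-2})$ of them, and in particular $o(n^2m)$. Suppose in addition that the group has order $n^{2+o(1)}$, and that the subgroup is abelian, has $o(\log n)$ generators and has index at most $n^{1-\delta}$. Then a family with at most $n^{3-\delta}$ aliasing terms would imply $\omega=2$, while families with at most $n^{3+\delta}$ exist. No new numerical bound on $\omega$ is obtained.

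# 1 Introduction

The exponent of matrix multiplication, $\omega$, is the infimum of the real numbers $w$ for which two complex $n\times n$ matrices can be multiplied in $O(n^w)$ arithmetic operations. It is at least $2$, and Strassen [13] proved in 1969 that it is less than $3$. For decades the upper bound stayed close to the value $2.38$ of Coppersmith and Winograd [6], until a 2026 preprint of OpenAI [9] lowered it to $9/4$. A matching lower bound has since been announced; see the account in [2]. Our results hold whatever the value of $\omega$ is, and we substitute $9/4$ only for illustration.

Cohn and Umans [5] showed how to multiply matrices inside a group algebra. For a finite group $G$ with character degrees $d_i$, write
$$D(G)=\sum_i d_i^\omega .$$
If $S,T,U\subseteq G$ have the triple product property, then $(|S||T||U|)^{\omega/3}\le D(G)$. Bowen, Chen, Orem and van Schaardenburg [1] considered subsets without this property, for which the algorithm also computes a set $A$ of incorrect terms. They *cover* $A$ by setting entries of the two factors to zero. Their Theorem 2.12 says that
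$$f(A)^{\omega/3}\le D(G), \tag{1}$$
where $f(A)$ is the largest number of correct terms that a cover can keep.

The proof of (1) rests on Schönhage's theorem on partial matrix multiplication [12]. Vrana [16] extended that theorem to arbitrary patterns, for the support rank exponent. Li [8], using the separation technique of [9], obtained the extension for $\omega$ itself. It follows that a cover may also discard entries of the product. This is the strongest form of (1) that we know of in the literature, and it still leaves no aliasing in place.

Suppose that the three sets have size $n$ and that only the size of $A$ is known. Discarding one entry for each incorrect term is affordable when $|A|=o(n^2)$. Subtracting the incorrect terms one at a time is affordable when $|A|=o(n^\omega)$. We show that much more aliasing can often be tolerated.

Let $H$ be a normal subgroup of $G$ of index $m$. Retain any $N$ entries of the three matrices, and suppose that at most $a$ aliasing terms remain. Our main result, Theorem 2.7, is that
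$$\sum_{\alpha,\beta,\gamma\in G/H} f_{\alpha\beta\gamma}^{\,\omega/3}\ \le\ m^2D(H)+(mN)^{1-\omega/3}a^{\omega/3}, \tag{2}$$
where $f_{\alpha\beta\gamma}$ counts the remaining correct terms whose indices lie in the cosets $\alpha,\beta,\gamma$. Taking $H=G$ and $a=0$ gives (1) and its extension. The inequality and its variants have the following consequences.

1. In every finite group, $|A|=o(n^{5-6/\omega})$ implies $n^\omega\le(1+o(1))D(G)$. The exponent $5-6/\omega$ exceeds $\omega$ unless $\omega=2$, and it equals $7/3$ at $\omega=9/4$.
2. If the sets are evenly spread over the cosets of $H$, then $|A|=o(n^3(m/n)^{6/\omega-2})$ implies $n^\omega\le(1+o(1))m^{\omega-1}D(H)$. The quantity $m^{\omega-1}D(H)$ is the upper estimate for $D(G)$ with which Cohn, Kleinberg, Szegedy and Umans [4] evaluate their wreath products. For $|A|=o(n^2m)$, the subgroup need not be normal and only $T$ need be evenly spread (Theorem 2.10).
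3. Consider evenly spread sets in groups of order $n^{2+o(1)}$, with $H$ abelian, generated by $o(\log n)$ elements and of index at most $n^{1-\delta}$. To prove $\omega=2$ from such a family, it suffices that $|A|\le n^{3-\delta}$. Families with $|A|\le n^{3+\delta}$ exist, so the exponent $3$ is best possible unless $\omega=2$ (Section 4).

Several ingredients come from earlier work. Subtracting unwanted terms is the idea of Pan's trilinear aggregation [10]. We bound the cost of doing so with Strassen's asymptotic spectrum, in the spirit of his bound for arbitrary tensors [15]. Splitting along cosets reverses the wreath product construction of [4, Section 7]. We also use monomial degeneration [14], and Section 3 uses a form of the linear hashing of [6]. The deletion of spoiled variables in Section 2.3 resembles the treatment of holes by Duan, Wu and Zhou [7].

# 2 Covered and Uncovered Group-Theoretic Matrix Multiplication

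Groups are finite and tensors are complex. Throughout, $\tau=\omega/3$, so $2/3\le\tau<1$.

## 2.1 Covered Aliasing: The Known Bounds

**Definition 2.1.** Let $S,T,U$ be nonempty subsets of $G$, and fix a linear order on $T$. A *pattern* consists of sets of retained entries
$$X\subseteq S\times T,\qquad Y\subseteq T\times U,\qquad Z\subseteq S\times U.$$
Put $N=|X|+|Y|+|Z|$. The *full pattern* retains every entry. The trilinear form computed by the Cohn–Umans algorithm is
$$F=\sum x_{s,t}\,y_{t',u}\,z_{s',u'},$$
summed over all $(s,t)\in X$, $(t',u)\in Y$ and $(s',u')\in Z$ with
$$s^{-1}t\,t'^{-1}u=s'^{-1}u'. \tag{3}$$
A term is *correct* if $(s,t,u)=(s',t',u')$, and is an *aliasing term* otherwise. We write $f$ for the number of correct terms, and $a$ for the number of aliasing terms with $t\le t'$.

The aliasing terms of the full pattern form the set $A$ of [1], and the triple product property says that $A$ is empty. Every pattern has $a\le|A|$. Terms with $t>t'$ are left out of the count because they can be removed at no cost.

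We write $\langle b_1,b_2,b_3\rangle$ for the matrix multiplication tensor, $R$ for rank, and $\tilde R(P)=\lim_l R(P^{\otimes l})^{1/l}$ for asymptotic rank. The following facts are standard [3, 15]. Asymptotic rank is at most rank. It does not increase under restriction or degeneration, and it is subadditive and submultiplicative. Also $\tilde R(\langle d,d,d\rangle)=d^\omega$, so Wedderburn's theorem gives $\tilde R(\mathbb CH)\le D(H)$ for the multiplication tensor of a group $H$.

Our restrictions will be described by *labellings*. Suppose two forms have all coefficients $0$ or $1$. Label the variables of the first by variables of the second, so that three variables form a term exactly when their labels do. Then the first form is a restriction of the second: substitute for each label the sum of the variables carrying it.

We quote two theorems. A *spectral point* is a nonnegative function $\lambda$ on tensors that is additive under direct sums, multiplicative under tensor products and monotone under restriction, with $\lambda(\langle1,1,1\rangle)=1$.

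**Theorem 2.2** (Strassen [15])**.** *For every tensor $P$, $\tilde R(P)$ is the maximum of $\lambda(P)$ over all spectral points. Each spectral point has exponents $p_1,p_2,p_3\ge0$, with $p_1+p_2+p_3\le\omega$, such that $\lambda(\langle b_1,b_2,b_3\rangle)=b_1^{p_1}b_2^{p_2}b_3^{p_3}$.*

A *partial matrix multiplication of size $f$* is the sum of any $f$ of the terms $x_{i,j}y_{j,k}z_{i,k}$ of a matrix multiplication tensor.

**Theorem 2.3** (Schönhage [12], Li [8])**.** *If $P$ is a direct sum of partial matrix multiplications of sizes $f_1,\dots,f_l$, then $\sum_i f_i^\tau\le\tilde R(P)$.*

In detail, Theorem 2.11 of [8] says that the Coppersmith–Winograd value $V_\tau$ of the $i$th summand is at least $f_i^\tau$. The value is superadditive, and Schönhage's asymptotic sum inequality gives $V_{\omega/3}\le\tilde R$. Corollary 2.9 and Section 4 only involve full matrix products as summands, so they need only [12].

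## 2.2 Uncovered Aliasing: The Main Inequality

We first show that sparse corrections are cheaper together than one at a time.

**Lemma 2.4.** *A tensor $E$ with $a$ nonzero coefficients and at most $N$ variables satisfies $\tilde R(E)\le N^{1-\tau}a^\tau$.*

*Proof.* Choose a spectral point with $\lambda(E)=\tilde R(E)$. One of its three exponents is at most $\tau$.

Each of $\langle b,1,1\rangle$, $\langle1,b,1\rangle$ and $\langle1,1,b\rangle$ is a single variable times a bilinear form of rank $b$. The single variable comes from a different one of the three sets of variables in each case. So one of the three sets has the following property: $\lambda(vB)\le(\operatorname{rank}B)^\tau$ for every variable $v$ in it and every bilinear form $B$ in the other two sets.

Write $E=\sum_v vB_v$, with $v$ ranging over that set, and let $B_v$ have $a_v$ nonzero coefficients. A sum is a restriction of the corresponding direct sum. Hence, by concavity,
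$$\lambda(E)\le\sum_v\lambda(vB_v)\le\sum_v a_v^\tau\le N^{1-\tau}a^\tau .\qquad∎$$

A *piece* of $F$ is the sum of some of its terms.

**Lemma 2.5.** *Let $F_1,\dots,F_l$ be pieces of $F$. Suppose that no two share a term and that no variable occurs in more than $\mu$ of them. Suppose also that the correct terms of each $F_i$ form a direct sum of partial matrix multiplications, of sizes $f_{i1},f_{i2},\dots$. Then*
$$\sum_{i,j}f_{ij}^\tau\le\sum_i\tilde R(F_i)+(\mu N)^{1-\tau}a^\tau .$$

*Proof.* Write $F_i=M_i+E_i+B_i$. Here $M_i$ holds the correct terms, $E_i$ the aliasing terms with $t\le t'$, and $B_i$ those with $t>t'$.

List $T$ as $t_1<t_2<\cdots$. Multiply each $x_{s,t_j}$ by $\varepsilon^j$ and each $y_{t_j,u}$ by $\varepsilon^{-j}$. This fixes $M_i$ and multiplies every term of $B_i$ by a positive power of $\varepsilon$. Thus $F_i-E_i$ degenerates to $M_i$.

Let $E_i$ have $a_i$ terms and $N_i$ variables. By Theorem 2.3 and Lemma 2.4,
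$$\sum_j f_{ij}^\tau\le\tilde R(M_i)\le\tilde R(F_i-E_i)\le\tilde R(F_i)+N_i^{1-\tau}a_i^\tau .$$
Now sum over $i$ and apply Hölder's inequality, using $\sum N_i\le\mu N$ and $\sum a_i\le a$. ∎

The pieces will come from a subgroup. Splitting separates the correct terms into many independent products, and it creates no new aliasing.

**Definition 2.6.** Let $H$ be a normal subgroup of $G$. For cosets $\alpha,\beta,\gamma$, the *block* $(\alpha,\beta,\gamma)$ consists of the correct terms with $s\in\alpha$, $t\in\beta$ and $u\in\gamma$. Its size is denoted $f_{\alpha\beta\gamma}$.

**Theorem 2.7.** *Let $H$ be a normal subgroup of $G$ of index $m$. For all $S,T,U\subseteq G$ and every pattern,*
$$\sum_{\alpha,\beta,\gamma\in G/H}f_{\alpha\beta\gamma}^{\,\omega/3}\le m^2D(H)+(mN)^{1-\omega/3}a^{\omega/3}.$$
*In particular, $f^{\omega/3}\le D(G)+N^{1-\omega/3}a^{\omega/3}$.*

*Proof.* For $\xi,\eta\in G/H$, let $F_{\xi\eta}$ be the sum of the terms of $F$ whose variables satisfy
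$$s^{-1}t\in\xi,\qquad t'^{-1}u\in\eta,\qquad s'^{-1}u'\in\xi\eta. \tag{4}$$
By (3), these $m^2$ pieces partition the terms of $F$. A variable determines one of $\xi$, $\eta$ and $\xi\eta$, so it occurs in at most $m$ pieces.

Fix $g\in\xi$ and $g'\in\eta$. Label the variables in (4) by the elements $h,h',h''\in H$ defined by
$$s^{-1}t=gh,\qquad t'^{-1}u=h'g',\qquad s'^{-1}u'=gh''g'. \tag{5}$$
Equation (3) becomes $hh'=h''$. So $F_{\xi\eta}$ is a restriction of $\mathbb CH$, and $\tilde R(F_{\xi\eta})\le D(H)$.

The correct terms of $F_{\xi\eta}$ are those of the blocks $(\alpha,\alpha\xi,\alpha\xi\eta)$, for $\alpha\in G/H$. Each variable of such a block determines $\alpha$: it is $sH$ for $x_{s,t}$ and $z_{s,u}$, and $(tH)\xi^{-1}$ for $y_{t,u}$. These blocks therefore form a direct sum, and Lemma 2.5 applies with $\mu=m$. The last assertion is the case $H=G$. ∎

To recover (1), take $H=G$, let $X$ and $Y$ be the complements of a best cover, and let $Z=S\times U$. Theorem 2.7 can also be applied to the full pattern. That requires only counting, whereas [1] shows that finding a best cover of an arbitrary set of aliasing constraints is NP-hard.

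**Example 2.8.** In Example 2.10 of [1], the sets have sizes $2,4,2$ in the dihedral group of order $12$, and the covers given there keep $12$ correct terms. In all four aliasing terms, $t$ is the fourth element of $T$ and $t'$ is the third. The full pattern thus has $a=0$, and all $16$ correct terms count. This gain comes from the order on $T$ alone. The results below do not depend on the order.

A set is *evenly spread* over a subgroup if it meets all left cosets of the subgroup in the same number of elements.

**Corollary 2.9.** *Let $S,T,U$ have size $n$ and be evenly spread over a normal subgroup $H$ of index $m$. Put $a_0=n^3(m/n)^{6/\omega-2}$. Then*
$$\Bigl(1-\tfrac32\,(|A|/a_0)^{\tau}\Bigr)\,n^\omega\le m^{\omega-1}D(H).$$
*In particular, any three $n$-element subsets of any finite group satisfy*
$$\Bigl(1-\tfrac32\,\bigl(|A|/n^{5-6/\omega}\bigr)^{\tau}\Bigr)\,n^\omega\le D(G).$$

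*Proof.* The full pattern has $N=3n^2$ and has $m^3$ blocks of size $(n/m)^3$. Theorem 2.7 gives
$$m^{3-\omega}n^\omega\le m^2D(H)+(3mn^2)^{1-\tau}|A|^\tau .$$
We have $(mn^2)^{1-\tau}a_0^\tau=m^{3-\omega}n^\omega$ and $3^{1-\tau}<3/2$. So the last term is at most $\frac32(|A|/a_0)^\tau$ times the left side. Dividing by $m^{3-\omega}$ gives the first claim, and $H=G$ gives the second. ∎

Since $m\le n$ and $6/\omega-2\le1$, we always have $a_0\ge n^2m$.

For $m>1$, the right side in Corollary 2.9 is an upper estimate for $D(G)$. Indeed, let $\chi$ and $\psi$ range over the irreducible characters of $G$ and $H$. Frobenius reciprocity gives
$$D(G)=\sum_\psi\psi(1)\sum_\chi\langle\chi,\operatorname{Ind}\psi\rangle\,\chi(1)^{\omega-1}\le\sum_\psi\psi(1)\bigl(m\psi(1)\bigr)^{\omega-1}=m^{\omega-1}D(H).$$
This is the estimate used in [4, Section 7], and the sets constructed there are evenly spread over the base of the wreath product.

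## 2.3 Subgroups That Are Not Normal

A version of Corollary 2.9 holds for any subgroup and for sets of any sizes. We split each entry of the product into $m$ partial sums, in such a way that an aliasing term spoils only one of them.

**Theorem 2.10.** *Let $H$ be any subgroup of $G$ of index $m$, and suppose that $T$ is evenly spread over $H$. Then*
$$\Bigl(1-\frac{|A|}{m|S||U|}\Bigr)\,(|S||T||U|)^{\omega/3}\le m^{\omega-1}D(H).$$

*Proof.* Take the full pattern. In each term $x_{s,t}y_{t',u}z_{s',u'}$ of $F$, replace the last variable by a new variable $z_{s',u',\beta}$, where $\beta=s's^{-1}tH$. Call the resulting form $F'$.

Let $g_1,\dots,g_m$ represent the left cosets of $H$, and assign labels as follows.

- Label $x_{s,t}$ by $(i,h)$, where $s^{-1}t=g_ih$.
- Label $y_{t',u}$ by $(j,h')$, where $t'^{-1}u=h'g_j^{-1}$.
- Label $z_{s',u',\beta}$ by $(i,j,h'')$, where $s'^{-1}\beta=g_iH$ and $s'^{-1}u'=g_ih''g_j^{-1}$.

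Three variables form a term of $F'$ exactly when their values of $i$ agree, their values of $j$ agree, and $hh'=h''$. Thus $F'$ is a restriction of $\langle m,1,m\rangle\otimes\mathbb CH$.

Set to zero every $z$-variable of $F'$ that occurs in an aliasing term. Let $\rho_\beta|S||U|$ of these have last index $\beta$, so that $\sum_\beta\rho_\beta\le|A|/(|S||U|)$. A correct term has $\beta=tH$. What remains is therefore a direct sum, over $\beta$, of partial matrix multiplications of sizes
$$f_\beta=(1-\rho_\beta)|S||T||U|/m.$$

Tensor this direct sum with its two cyclic permutations. The result is a direct sum of partial matrix multiplications of sizes $f_\beta f_{\beta'}f_{\beta''}$. It is also a restriction of $\langle m^2,m^2,m^2\rangle\otimes(\mathbb CH)^{\otimes3}$. Applying Theorem 2.3 and taking cube roots gives
$$\sum_\beta f_\beta^\tau\le m^{2\tau}D(H).$$
The theorem follows because $(1-\rho_\beta)^\tau\ge1-\rho_\beta$. ∎

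# 3 Aliasing Structure over an Abelian Subgroup

A larger index in Theorem 2.7 allows more aliasing, but a suitable subgroup of larger index may not exist. When $H$ is abelian, a random colouring can imitate a subgroup of any index $k$ in $H$.

For a block $Q=(\alpha,\beta,\gamma)$, write $f_Q$ for its size, and put
$$N_{Q,1}=|X\cap(\alpha\times\beta)|,\qquad N_{Q,2}=|Y\cap(\beta\times\gamma)|,\qquad N_{Q,3}=|Z\cap(\alpha\times\gamma)|.$$

**Theorem 3.1.** *Let $H$ be an abelian normal subgroup of $G$ of index $m$, generated by $r$ elements. For every pattern and every integer $k\ge1$,*
$$\sum_{Q:\,f_Q>0}f_Q^\tau\prod_{i=1}^3\Bigl(\frac{N_{Q,i}}{f_Q}+\frac2k\Bigr)^{\tau-1}\le16\cdot3^r\,km|G|+(kmN)^{1-\tau}a^\tau .$$

*Proof.* We extract $k^2$ smaller pieces from each $F_{\xi\eta}$. Fix $\xi,\eta$ and $g,g'$ as in the proof of Theorem 2.7.

*Integer labels.* Choose a representative $w_\alpha$ of each coset $\alpha$. Define maps $\phi_1:S\to H$, $\phi_2:T\to H$ and $\phi_3:U\to H$ by
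$$s=w_\alpha\, g\,\phi_1(s)\,g^{-1},\qquad t=w_\alpha\, g\,\phi_2(t),\qquad u=w_\alpha\, g\,\phi_3(u)\,g',$$
for $s\in\alpha$, $t\in\alpha\xi$ and $u\in\alpha\xi\eta$. Each map is injective on each coset. In additive notation, the labels (5) are
$$h=\phi_2(t)-\phi_1(s),\qquad h'=\phi_3(u)-\phi_2(t'),\qquad h''=\phi_3(u')-\phi_1(s').$$

Write $H=\prod_{i=1}^r\mathbb Z/q_i$ and put $L=3^r|H|$. Encode $h=(h_1,\dots,h_r)$, with $0\le h_i<q_i$, by the integer
$$\sum_i h_i\prod_{l<i}(3q_l)\in[0,L).$$
This encoding is injective, and adding three codes produces no carries. So if two sums of three codes are equal, the corresponding sums in $H$ are equal.

Let $\bar s,\bar t,\bar u$ be the codes of $\phi_1(s),\phi_2(t),\phi_3(u)$. Give the variables in (4) the integer labels
$$\ell(x_{s,t})=\bar t-\bar s,\qquad\ell(y_{t,u})=\bar u-\bar t,\qquad\ell(z_{s,u})=\bar u-\bar s.$$
Any three of these variables with $\ell(x)+\ell(y)=\ell(z)$ form a term of $F_{\xi\eta}$. Every correct term of $F_{\xi\eta}$ satisfies this equation.

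*The pieces.* Fix $\theta\in[0,1)$. Colour each integer $v$ by $c(v)=\lfloor k\{\theta v\}\rfloor\in\mathbb Z/k$, where braces denote the fractional part. Define the colours of $x_{s,t}$, $y_{t,u}$ and $z_{s,u}$ to be
$$c(\bar t)-c(\bar s),\qquad c(\bar u)-c(\bar t),\qquad c(\bar u)-c(\bar s).$$
For $i,j\in\mathbb Z/k$, let $F_{\xi\eta ij}$ be the sum of the terms $xyz$ of $F_{\xi\eta}$ that have colours $i,j,i+j$ and satisfy $\ell(x)+\ell(y)=\ell(z)$.

As $\xi,\eta,i,j$ vary, no two pieces share a term, and each variable occurs in at most $km$ pieces. Every correct term lies in some piece. Within a piece, any one variable of a correct term determines both $sH$ and $c(\bar s)$. So the correct terms of a piece form a direct sum. Taken over all pieces, the summands are obtained by dividing each block $Q$ according to the triple
$$\mathbf c=(c(\bar s),c(\bar t),c(\bar u)).$$
Denote their sizes by $f_{Q,\mathbf c}$.

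*The cost of the pieces.* For $l\in\mathbb Z/k$, let $W_l$ be the set of integers $v$ with $|v|<2L$ for which $\theta v$ is at distance less than $2/k$ from $l/k$ modulo $1$. If $x$ has colour $i$, then $\theta\ell(x)$ is at distance less than $1/k$ from $i/k$ modulo $1$, and likewise for $y$. So whenever $x$ and $y$ have colours $i$ and $j$, we have $\ell(x)+\ell(y)\in W_{i+j}$.

It follows that $F_{\xi\eta ij}$ is a restriction of the multiplication of two Laurent polynomials whose product has all its exponents in $W_{i+j}$. Distinct monomials are linearly independent functions, so this product can be interpolated from its values at $|W_{i+j}|$ suitable points. Hence $R(F_{\xi\eta ij})\le|W_{i+j}|$.

Each integer lies in at most four of the sets $W_l$, so $\sum_l|W_l|\le16L$. The ranks of all the pieces therefore sum to at most $16km^2L=16\cdot3^rkm|G|$. Lemma 2.5 now gives, for every $\theta$,
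$$\sum_Q\sum_{\mathbf c}f_{Q,\mathbf c}^\tau\le16\cdot3^rkm|G|+(kmN)^{1-\tau}a^\tau. \tag{6}$$

*Averaging.* Choose $\theta$ uniformly at random. If $v\ne v'$, then $\theta(v-v')$ is uniform modulo $1$, so $c(v)=c(v')$ with probability at most $2/k$.

Fix a nonempty block $Q$, and let $(s,t,u)$ be the indices of a uniformly random term of it. Write $\operatorname{Ent}$ for Shannon entropy, computed with $\theta$ fixed. Jensen's inequality gives
$$\sum_{\mathbf c}(f_{Q,\mathbf c}/f_Q)^\tau\ge\exp\bigl((1-\tau)\operatorname{Ent}(\mathbf c)\bigr). \tag{7}$$
By the chain rule, and because conditioning does not increase entropy,
$$\operatorname{Ent}(\mathbf c)\ge\operatorname{Ent}(c(\bar s)\mid t,u)+\operatorname{Ent}(c(\bar t)\mid s,u)+\operatorname{Ent}(c(\bar u)\mid s,t).$$

Given $(t,u)$, the code $\bar s$ is uniform on a set of distinct integers, say $e(t,u)$ of them. The probability that two independent samples from this set have the same colour, averaged over $\theta$, is at most $1/e(t,u)+2/k$. The pair $(t,u)$ has probability $e(t,u)/f_Q$, so the mean of $1/e(t,u)$ is at most $N_{Q,2}/f_Q$.

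Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality,
$$\mathbb E_\theta\operatorname{Ent}(c(\bar s)\mid t,u)\ge-\log\Bigl(\frac{N_{Q,2}}{f_Q}+\frac2k\Bigr).$$
The other two conditional entropies are bounded in the same way. Averaging (7), and using convexity of the exponential, we obtain
$$\mathbb E_\theta\sum_{\mathbf c}f_{Q,\mathbf c}^\tau\ge f_Q^\tau\prod_{i=1}^3\Bigl(\frac{N_{Q,i}}{f_Q}+\frac2k\Bigr)^{\tau-1}.$$
Taking expectations in (6) completes the proof. ∎

For cyclic groups this gives a bound with no hypothesis on how the sets are spread. We assume $N\le3|G|$, which holds whenever distinct retained entries of the same matrix receive distinct group elements. Pratt [11] studies a related extremal problem for configurations without aliasing.

**Corollary 3.2.** *There is an absolute constant $C$ such that every pattern in a cyclic group of order $q$, with $N\le3q$ and $f>0$, satisfies*
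$$f\le C\Bigl(q^{3/\omega}+q^{3/2}(a/f)^{\rho}\Bigr),\qquad\text{where }\rho=\frac{3(\omega-2)}{2(3-\omega)}.$$

*Proof.* Put $\epsilon=a/f$. The Loomis–Whitney inequality gives $f\le\sqrt{|X||Y||Z|}\le q^{3/2}$, so we may assume $\epsilon\le1$ and $\omega>2$. For an integer $1\le k\le f/(3q)$, Theorem 3.1 with $m=r=1$ gives
$$k^{3-\omega}f^\tau\le144\,kq+5(kq)^{1-\tau}(\epsilon f)^\tau. \tag{8}$$

Put $\sigma=\tau/(2-2\tau)$ and $\nu=(\omega-2)/\tau$. Then $0<\nu\le1$ and $\rho=\sigma\nu$. Let
$$k_0=10^{1/(2-2\tau)}q^{1/2}\epsilon^\sigma,\qquad k=\max(1,\lceil k_0\rceil).$$
If $k>f/(3q)$, then $f<3q(1+k_0)$. This suffices because $\epsilon^\sigma\le\epsilon^\rho$.

Otherwise (8) applies, and its last term is at most half its left side. Hence $f^\tau\le288\,qk^{\omega-2}$, and
$$f\le(288q)^{1/\tau}(1+k_0^\nu).$$
This is the claim, since $1/\tau+\nu/2=3/2$. ∎

At $\omega=9/4$, the corollary says that either $f=O(q^{4/3})$ or $a=\Omega((f/q)^3)$.

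# 4 How Much Aliasing a Construction Can Afford

Three $n$-element sets with the triple product property require $|G|\ge n^2$, and a proof of $\omega=2$ from such sets needs $|G|=n^{2+o(1)}$ [5]. For one class of groups of this size, we now locate the amount of aliasing that such a proof can afford.

## 4.1 Below the Threshold

**Definition 4.1.** Let $0<\delta<1$. A sequence of groups $G$ with subsets $S,T,U$ of size $n\to\infty$ is *$\delta$-admissible* if $|G|\le n^{2+o(1)}$ and each $G$ has an abelian normal subgroup $H$ such that:

1. $H$ has index $m\le n^{1-\delta}$;
2. $H$ is generated by $r=o(\log n)$ elements;
3. each coset of $H$ contains at most $n^{1+o(1)}/m$ elements of each of $S,T,U$.

The last condition holds, in particular, for evenly spread sets.

**Theorem 4.2.** *If for some $\delta$ there is a $\delta$-admissible sequence with $|A|\le n^{3-\delta}$, then $\omega=2$.*

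*Proof.* Let $b$ be the largest number of elements that one of the three sets has in one coset. Put $\kappa=mb/n$ and $\epsilon=|A|/n^3$. Then $1\le\kappa\le n^{o(1)}$ and $b\ge n/m\ge n^\delta$.

Apply Theorem 3.1 to the full pattern, with an integer $1\le k\le b$, and put $w=b/k$. A nonempty block with side lengths $b_1,b_2,b_3$ contributes
$$b_1b_2b_3\prod_{i=1}^3(1+2b_i/k)^{\tau-1}\ge b_1b_2b_3\,(3w)^{\omega-3}$$
to the left side. The block sizes sum to $n^3$, and $km=\kappa n/w$. Therefore
$$n^3(3w)^{\omega-3}\le16\cdot3^r\,\frac{\kappa n}{w}\,|G|+\Bigl(\frac{3\kappa n^3}{w}\Bigr)^{1-\tau}(\epsilon n^3)^\tau ,$$
which implies
$$w^{\omega-2}\le48\cdot3^r\kappa\,\frac{|G|}{n^2}+5\kappa\,(w\epsilon)^\tau. \tag{9}$$

Take $k=\lceil b/n^\delta\rceil$. Then $n^\delta/2\le w\le n^\delta$, so $w\epsilon\le1$ and the right side of (9) is at most $n^{o(1)}$. It follows that $\delta(\omega-2)\le0$. ∎

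## 4.2 A Construction above the Threshold

We start from a wreath product example of Cohn and Umans [5], and multiply it by an abelian factor that introduces aliasing.

**Theorem 4.3.** *For every $0<\delta<1$ there is a $\delta$-admissible sequence, with evenly spread sets, such that $|A|\le n^{3+\delta}$.*

*Proof.* If $S,T,U$ are subgroups of order $n$, then (3) has exactly $Kn^3$ solutions, where $K$ is the number of solutions of $stu=1$. Thus $|A|=(K-1)n^3$.

Let $G_0$ be the group of maps $w\mapsto\pi w+h$ of $(\mathbb Z/2l)^l$, where $\pi$ permutes the coordinates. Put $v=(1,2,\dots,l)$, and let $S_0,T_0,U_0$ be the stabilizers of $-v$, $0$ and $v$. Each contains exactly one map with a given linear part, and so has order $l!$.

Suppose that $stu=1$, where $s$ and $t$ have linear parts $\pi$ and $\pi'$. Evaluating at $v$ gives
$$\pi(\pi'v+v)\equiv2v\pmod{2l}.$$
All coordinates on both sides lie in $[2,2l]$, so this is an equality of integer vectors. Comparing Euclidean lengths forces $\pi'v=v$. Hence $\pi'=\pi=1$, and $s=t=u=1$.

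Now put $p=\lceil(l!)^{\delta/(1-\delta)}\rceil$ and $G=G_0\times(\mathbb Z/p)^2$. Let
$$S=S_0\times\langle(1,0)\rangle,\qquad T=T_0\times\langle(0,1)\rangle,\qquad U=U_0\times\langle(1,1)\rangle.$$
These subgroups have order $n=p\cdot l!$, and $K=p$. They are evenly spread over the abelian normal subgroup
$$H=(\mathbb Z/2l)^l\times(\mathbb Z/p)^2,$$
which has index $m=l!$ and is generated by $l+2=o(\log n)$ elements. Moreover
$$|G|=(2l)^l\,l!\,p^2\le(2e)^ln^2=n^{2+o(1)}.$$
Finally, $n\ge m^{1/(1-\delta)}$. This gives both $m\le n^{1-\delta}$ and $p-1<m^{\delta/(1-\delta)}\le n^\delta$, so $|A|\le n^{3+\delta}$. ∎

Unless $\omega=2$, therefore, Theorem 4.2 becomes false when the exponent $3$ is replaced by any larger constant.

# 5 Conclusion

Aliasing does not have to be covered for a group to give a bound on $\omega$. It can be divided among the cosets of a subgroup and then corrected, at a cost sublinear in the number of incorrect terms. For admissible sequences, any fixed power saving in the ratio of incorrect to correct terms serves as well as the triple product property for proving $\omega=2$.

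Two questions remain open. We do not know whether $|A|=o(n^3)$ implies $n^\omega=O(D(G))$ in every finite group; we have proved this only for $|A|=o(n^{5-6/\omega})$. We also do not know whether the conditions on the generators of $H$ and on the spread of the sets can be removed from Theorem 4.2.

# References

[1] R. S. Bowen, B. Chen, H. Orem and M. van Schaardenburg. Group-theoretic partial matrix multiplication. arXiv:0902.2407, 2009.

[2] D. Bryant and P. Tupper. Euclidean tensor geometry and diversity theory. arXiv:2612.34058, 2026.

[3] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[4] H. Cohn, R. Kleinberg, B. Szegedy and C. Umans. Group-theoretic algorithms for matrix multiplication. *FOCS*, 2005.

[5] H. Cohn and C. Umans. A group-theoretic approach to fast matrix multiplication. *FOCS*, 2003.

[6] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9 (1990), 251–280.

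[7] R. Duan, H. Wu and R. Zhou. Faster matrix multiplication via asymmetric hashing. *FOCS*, 2023.

[8] B. Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

[9] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[10] V. Ya. Pan. Strassen's algorithm is not optimal. *FOCS*, 1978.

[11] K. Pratt. On generalized corners and matrix multiplication. *ITCS*, 2024.

[12] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.* 10 (1981), 434–455.

[13] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13 (1969), 354–356.

[14] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376 (1987), 406–443.

[15] V. Strassen. The asymptotic spectrum of tensors. *J. Reine Angew. Math.* 384 (1988), 102–152.

[16] P. Vrana. Partial and weighted matrix multiplication. arXiv:2408.15728, 2024.
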